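# An Exponential Lower Bound on the Number of Non-terminals in NTS Grammars for Substitutable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clark and Eyraud showed that substitutable context-free languages can be learned without identifying constituents, and conjectured that they all have non-terminally separated (NTS) grammars. We show that such grammars can need exponentially many syntactic categories. For every $n$ we construct a substitutable language, over $O(n)$ letters, with a grammar and a characteristic set of size polynomial in $n$. Every NTS grammar for it has at least $2^{n-1}$ non-terminals, however numerous or long its productions are, and $O(9^n)$ non-terminals suffice. In contrast, every substitutable language with a Chomsky normal form grammar on $v$ non-terminals has a pre-NTS grammar on $O(v^2)$ non-terminals. We also prove the conjecture under a finiteness condition on recursion. The general conjecture remains open.

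**Keywords:** grammatical inference, substitutable languages, NTS grammars, descriptional complexity, lower bounds

## 1. Introduction

A language is substitutable if strings that occur in one common context can be exchanged in every context. Clark and Eyraud (2007) gave an algorithm, SGL, that learns the context-free languages of this kind from positive data. The non-terminals of its hypotheses stand for congruence classes, and it never decides which substrings are constituents.

In an NTS grammar that decision can be made locally. Wherever a string derived from a non-terminal occurs, it can be bracketed as that non-terminal without spoiling the parse. Such grammars have deterministic parsers (Boasson and Sénizergues, 1985) and a decidable equivalence problem (Sénizergues, 1985). Clark and Eyraud conjecture, in their Section 6.2, that every substitutable context-free language has one. This suggests improving SGL by selecting a small set of congruence classes to serve as constituents and then supplying whatever productions are needed.

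We show that no small set need exist. We construct languages $L_n$ that SGL learns from polynomial data and that do have NTS grammars. The constituents of any such grammar, however, range over at least $2^{n-1}$ congruence classes.

The bound places no restriction on the productions, so it is stronger than a bound on grammar size. No finite language could give it: listing the sentences of a finite substitutable language already yields an NTS grammar with one non-terminal. The proof instead uses the grammar's own constituents against it. Recursion forces the grammar to have certain constituents. We assemble these into a new sentential form, whose parse needs a new constituent recording one more bit, and we repeat.

Two general results accompany the lower bound. First, the weaker pre-NTS property can always be obtained with quadratically many non-terminals. Secondly, the conjecture holds for a class of languages that we call tame, which contains every $L_n$.

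## 2. Definitions

We write $\lambda$ for the empty string. A *sentence* of $L\subseteq\Sigma^+$ is an element of $L$, and a *context* of $u$ is a pair $(l,r)$ with $lur\in L$. Two strings are *congruent*, written $u\equiv_L v$, if they have the same contexts.

**Definition 1 (Substitutable language)** *A language is substitutable if any two nonempty strings that share a context are congruent.*

A grammar $G=\langle\Sigma,V,P,S\rangle$ is always context-free. A *sentential form* of $A\in V$ is a string over $\Sigma\cup V$ derived from $A$, and a *yield* is a sentential form over $\Sigma$. We discard non-terminals that occur in no derivation of a sentence. The *thickness* of $G$ is the maximum, over its non-terminals, of the length of a shortest yield (compare Wakatsuki and Tomita, 1993).

**Definition 2 (NTS and pre-NTS grammars)** *A grammar is NTS if $B\overset{*}{\Rightarrow}\beta$ and $A\overset{*}{\Rightarrow}\alpha\beta\gamma$ imply $A\overset{*}{\Rightarrow}\alpha B\gamma$, for all $A,B\in V$ and $\alpha,\beta,\gamma\in(\Sigma\cup V)^*$. It is pre-NTS if every terminal string obtained from a non-terminal $A$ by applying productions forwards and backwards is a yield of $A$.*

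Equivalently, a grammar is NTS if the sentential forms of each non-terminal are closed under applying a production backwards. Some authors allow several start symbols and empty right hand sides. Our lower bound covers these variants, and the grammars we construct use neither.

**Lemma 3** *Let $G$ generate a substitutable language.*

1. *The nonempty yields of a non-terminal $A$ lie in one congruence class, written $[A]$.*
2. *If $G$ is NTS, every string over $\Sigma\cup V$ that derives a sentence is a sentential form of a start symbol.*

**Proof** The yields of $A$ share a context, which gives the first part. For the second, start from the sentence and use Definition 2 to restore the non-terminals one at a time. ■

### 2.1 Learning

A *characteristic set* for a learner and a language $L$ is a finite subset of $L$ such that the learner returns a grammar for $L$ on every positive sample containing it (de la Higuera, 1997). Its size is the total length of its strings.

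We use the following result of Clark and Eyraud (2007, Section 4). Let $G$ generate a substitutable language. For each production, place a shortest yield of the right hand side in a shortest context in which the left hand side is derived. The resulting sentences form a characteristic set for SGL. Its size is polynomial in the size and thickness of $G$.

## 3. Construction

The languages are built in levels. Every letter is either *live* or *dead*. Each level assigns a bit to every live letter of a sentence, and records those bits in strings inserted between the letters.

### 3.1 Constructing the Languages

Let $\Gamma$ consist of the live letters $c_0,c_1,d,e$ and the dead letters $\bar c_0,\bar c_1,\bar d,z_0,z_1,f$. Put $\mathcal C_b=\{c_b,\bar c_b\}$ and $\mathcal D=\{d,\bar d\}$. The barred letters serve to keep the shortest sentences short. For $b,m\in\{0,1\}$ let

$$W_b(m)=\bigcup_{p,q\ge0}\mathcal C_b^{\,p}\;z_b\;\mathcal D^{\,p+q+m}\;f\;e^q .$$

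A *label* is an element of $\{0,1,\bot\}$. For each pair of labels we define a set of *gaps*:

$$H(\bot,\bot)=\{\lambda\},\qquad H(b,\bot)=\mathcal C_b,\qquad H(\bot,b)=W_b(1),$$

$$H(b,b)=W_b(0),\qquad H(1-b,b)=\mathcal C_{1-b}\,W_b(1).$$

These nine sets are pairwise disjoint, so a gap determines its two labels.

**Definition 4 (The languages $L_k$)** *Let $\Sigma_0=\{\vdash,\bullet,\dashv\}$, where only $\bullet$ is live, and let $L_0=\{\vdash\bullet\dashv\}$. For $k\ge1$ let $\Gamma_k$ be a fresh copy of $\Gamma$, whose letters have level $k$, and let $\Sigma_k=\Sigma_{k-1}\cup\Gamma_k$. The language $L_k$ consists of the strings*

$$a_1\,g_1\,a_2\cdots g_{m-1}\,a_m$$

*such that $a_1\cdots a_m\in L_{k-1}$ and, for some labels $s_1,\dots,s_m$:*

- *$s_i=\bot$ if and only if $a_i$ is dead;*
- *$g_i\in H(s_i,s_{i+1})$, written in the letters of $\Gamma_k$.*

We omit the level of a letter when it is clear. Erasing the letters of level above $j$ maps $L_k$ into $L_j$.

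### 3.2 Examples

**Example 1** The language $L_1$ is the union over $b$ of $\vdash W_b(1)\bullet\mathcal C_b\dashv$. One sentence is $\vdash z_0\bar df\bullet c_0\dashv$. Label both its live letters $1$, and use primes for level 2. One resulting sentence of $L_2$ is

$$\vdash z_0\bar df\;\;z_1'd'f'\;\bullet\;z_1'f'\;\;c_0\;\;c_1'\dashv .$$

**Example 2** A live letter with label $b$ can be pictured as enclosed between an opening bracket $z_bdf$ and a closing bracket $c_b$. These are subject to the identities $c_bz_bd=z_b$ and $dfe=f$.

In a gap $c_b^pz_bd^{p+q}fe^q$ with $p\ge1$, the position just after the first $c_b$ separates one bracket pair from the next. A grammar can cut there without remembering $b$. We shall force an NTS grammar to cover this position with a constituent.

### 3.3 Polynomial Size

**Lemma 5** *The language $L_n$ has a grammar of size $O(n^6)$ and thickness $O(n^2)$.*

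**Proof** We first use temporary terminals $\langle_b$ and $\rangle_b$ at each level, called *ghosts*. There is a non-terminal $X_{a,k}$ for each $0\le k\le n$ and each live $a\in\Sigma_k$. Take the productions $S\to{\vdash}X_{\bullet,0}{\dashv}$ and $X_{a,n}\to a$.

For each level $1\le k\le n$, add fresh non-terminals $Y_b,Z_b,C_b,D,F$ and the following productions, where $a$ ranges over the live letters of $\Sigma_{k-1}$:

$$
\begin{aligned}
X_{a,k-1}&\to Y_b\,X_{a,k}\,C_b\;\mid\;Y_b\,X_{a,k}\,\langle_b\,, & Y_b&\to Z_b\,D\,F\;\mid\;\rangle_b\,z_b\,F,\\
Z_b&\to C_b\,Z_b\,D\;\mid\;z_b, & F&\to D\,F\,X_{e,k}\;\mid\;f,\\
C_b&\to\bar c_b\;\mid\;X_{c_b,k}, & D&\to\bar d\;\mid\;X_{d,k}.
\end{aligned}
$$

Keep only the generated strings in which the ghosts occur in adjacent pairs $\langle_b\rangle_b$ of the same level, and then erase the ghosts.

To see that this gives $L_n$, expand a derivation one level at a time. At level $k$, the productions without ghosts give all gaps except those of $H(b,b)$ with $p=0$. A ghost pair can arise only between two live letters with the same label, and it gives exactly those missing gaps. Later levels insert material only next to live letters, so they do not affect the pairing.

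The pairing condition is checked by an automaton with $2n+1$ states. The grammar above has $O(n^2)$ productions of length at most three. The triple construction (Bar-Hillel et al., 1961) therefore gives $O(n^6)$ productions. Erasing ghosts leaves every right hand side nonempty.

It remains to bound the thickness. Using barred letters, each original non-terminal has a ghost-free yield of length $O(n)$. Consider a derivation from a non-terminal of the product grammar. Its two automaton states record only whether the yield begins with an unpaired $\rangle_b$ or ends with an unpaired $\langle_b$, and which ghosts these are.

Keep the branches leading to those ghosts. Replace every other subtree by a shortest ghost-free derivation. If a kept node has another ghost as a child, switch to its alternative production. The two states are unchanged. Along a leftmost or rightmost branch the level increases at least once in four steps, so $O(n)$ nodes are kept. The new yield has length $O(n^2)$. ■

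## 4. Proof

We can now state the main result.

**Theorem 6** *For every $n\ge1$, $L_n$ is a substitutable context-free language over $10n+3$ letters with the following properties.*

1. *It has a grammar of size $O(n^6)$ and thickness $O(n^2)$, and hence a characteristic set for SGL of size $n^{O(1)}$.*
2. *Every NTS grammar for it has at least $2^{n-1}$ non-terminals whose yields lie in pairwise distinct congruence classes.*
3. *It has an NTS grammar with fewer than $2\cdot9^n$ non-terminals.*

In particular, if a learner runs in time polynomial in the size of its sample, any sample on which it outputs an NTS grammar for $L_n$ has size $2^{\Omega(n)}$.

We first prove substitutability, which with Lemma 5 gives part 1. We then prove parts 2 and 3.

### 4.1 Proof that the Languages are Substitutable

Let $\varphi$ be the homomorphism from $\Gamma^*$ to the free group on $d,z_0,z_1,f$ that ignores bars, fixes these four letters, and satisfies

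$$\varphi(c_b)=z_bd^{-1}z_b^{-1},\qquad\varphi(e)=f^{-1}d^{-1}f .$$

Put $\rho_b=\varphi(c_b)$, $\mu_b=z_bdf$ and $\rho_\bot=\mu_\bot=1$. Let $\psi$ be the group homomorphism that sends $d$ to $1$ and fixes $z_0,z_1,f$. Then $\psi\varphi(w)$ is $w$ with all letters other than $z_0,z_1,f$ erased.

**Lemma 7** *For all labels $s,t$ we have $H(s,t)=\varphi^{-1}(\rho_s\mu_t)$. The strings with the same image as $c_b$, $d$ and $e$ are those in $\mathcal C_b$, $\mathcal D$ and $\{e\}$ respectively.*

**Proof** We have $\varphi(c_b^pz_bd^ife^q)=z_bd^{\,i-p-q}f$, so $\varphi$ maps $H(s,t)$ to $\rho_s\mu_t$.

For the converse we use a standard fact (see Lyndon and Schupp, 1977). The kernel of $\psi$ is free on the elements $d_g=gdg^{-1}$, where $g$ ranges over the free group on $z_0,z_1,f$.

The letters of $\mathcal C_0$, $\mathcal C_1$, $\mathcal D$ and $\{e\}$ map to basis elements or their inverses, with the distinct indices $z_0$, $z_1$, $1$ and $f^{-1}$. So nothing cancels in a string made of these letters alone. This proves the second assertion and the case $t=\bot$.

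If $\varphi(w)=\rho_s\mu_b$, then applying $\psi$ gives $w=w_1z_bw_2fw_3$, with no $z_0$, $z_1$ or $f$ in any $w_i$. The element $\varphi(w)(z_bf)^{-1}$ is a product with one basis element or inverse for each letter of $w_1w_2w_3$. The indices are those listed above, multiplied on the left by $1$ in $w_1$, by $z_b$ in $w_2$ and by $z_bf$ in $w_3$.

Among these twelve indices only $z_b$ is repeated. It belongs to $\mathcal C_b$ in $w_1$, to $\mathcal D$ in $w_2$ and to $e$ in $w_3$. No other letter can cancel. The product must equal $\rho_sd_{z_b}$. Hence no other letter occurs, except for a single initial letter of $\mathcal C_{1-b}$ when $s=1-b$. Comparing exponents of $d_{z_b}$ gives $w\in H(s,b)$. ■

**Lemma 8** *For every $k$, the following hold in $L_k$.*

1. *Strings that share a context are congruent.*
2. *The empty string shares a context only with itself.*
3. *A live letter shares a context only with itself or with a single dead letter.*

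**Proof** All three hold for the singleton $L_0$. Assume them for $L_{k-1}$. Call the letters of $\Sigma_{k-1}$ *old*. Regard a sentence of $L_k$ as beginning and ending with an empty gap, with label $\bot$ on the outside.

Suppose that $lur$, $lvr$ and $l'ur'$ belong to $L_k$. For part 1 we must show $l'vr'\in L_k$. Its old letters form a sentence of $L_{k-1}$ by induction, so only the gaps need checking.

The last old letter of $l$ has the same label in $lur$ and in $lvr$, because the preceding gap determines that label. The same is true of the first old letter of $r$. If either letter is absent, we use the outside label $\bot$. By part 2 for $L_{k-1}$, either both $u$ and $v$ contain old letters or neither does.

If neither does, Lemma 7 and cancellation give $\varphi(u)=\varphi(v)$. By Lemma 7 again, $u$ and $v$ can be exchanged in any gap.

Otherwise write $u=u_0Uu_1$ and $v=v_0U'v_1$. Here $u_i,v_i\in\Gamma_k^*$, and $U,U'$ begin and end with old letters. Let $\sigma,\tau$ be the labels of the first and last letters of $U$ in $lur$. Let $\sigma',\tau'$ be those of $U'$ in $lvr$. Lemma 7 gives

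$$\varphi(v_0)=\varphi(u_0)\,\mu_\sigma^{-1}\mu_{\sigma'},\qquad\varphi(v_1)=\rho_{\tau'}\rho_\tau^{-1}\,\varphi(u_1).\tag{1}$$

Suppose that the end labels of $U$ in $l'ur'$ are again $\sigma,\tau$. Label $l'vr'$ as in $lvr$ inside $U'$, and as in $l'ur'$ outside it. By (1) the two gaps bordering $U'$ have the required images, so $l'vr'\in L_k$.

That supposition holds if $U$ is a dead letter. It also holds if $U$ has at least two old letters, since its internal gaps determine the labels. The remaining case is that $U$ is one live letter. Then $U'$ is $U$ or a dead letter, so $\tau=\sigma$ and $\tau'=\sigma'$.

- If $\sigma'=\sigma$, then $U'=U$, and (1) gives $\varphi(v_i)=\varphi(u_i)$. So $l'vr'\in L_k$ with unchanged labels.
- If $\sigma'\ne\sigma$, then $\psi\varphi(v_0)=\psi\varphi(u_0)\,f^{-1}z_\sigma^{-1}\,\psi(\mu_{\sigma'})$. The left side has no inverse letters, and $\psi(\mu_{\sigma'})$ does not contain $z_\sigma$. Hence $u_0$ contains $z_\sigma$. This forces the label $\sigma$ on $U$ in $l'ur'$, so the supposition holds.

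This proves part 1. Part 2, and part 3 for letters of $\Gamma_k$, follow from $\varphi(u)=\varphi(v)$ and Lemma 7. Finally, let $u$ be an old live letter. Then $u_0=u_1=\lambda$, so the second alternative above is impossible. The first gives $U'=u$ and $v_0=v_1=\lambda$. ■

### 4.2 Proof that NTS Grammars Need Many Non-terminals

Fix an NTS grammar $G=\langle\Sigma_n,V,P,S\rangle$ for $L_n$, and let $R\ge1$ bound the length of its right hand sides.

The *$k$-weight* of a string is its number of level $k$ letters from $\mathcal C_0\cup\mathcal C_1\cup\{e\}$, minus its number of level $k$ letters from $\mathcal D$. A gap has weight $1$ between a live and a dead letter, $-1$ between a dead and a live letter, and $0$ otherwise. Summing along a sentence shows that its $k$-weight is $0$.

Consequently all yields of a non-terminal have the same $k$-weight. Let $B$ bound the absolute values of these weights, over all non-terminals and all $k$.

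#### 4.2.1 Forcing Constituents

Suppose that for each level $j>k$ we have chosen a bit $b_j$ and a gap $g_j\in H(b_j,b_j)$. We *pad* a sentence of $L_k$ to a sentence of $L_n$ as follows. For $j=k+1,\dots,n$ in turn, label every live letter $b_j$ and insert:

- $g_j$ between two live letters;
- $\bar c_{b_j}$ between a live and a dead letter;
- $z_{b_j}\bar df$ between a dead and a live letter.

The total string inserted between two adjacent letters of the original sentence depends only on which of them are live. Let $J_k$ be the string inserted between two live letters, so that $J_n=\lambda$. For a dead letter $y$ with two live neighbours, let $\hat y$ be $y$ together with the strings inserted on its two sides.

**Lemma 9** *Let $1\le k\le n$, and let $\Phi\in(\Sigma_n\cup V)^*$ derive $J_k$. Let $(x,y,x')$ be one of the level $k$ triples $(c_b,z_b,d)$ and $(d,f,e)$. Then there are a non-terminal $A$, integers $p,q\ge1$ and factorisations $\Phi=\alpha\beta=\gamma\delta$ such that*

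$$A\overset{*}{\Rightarrow}\beta\;x\,(\Phi x)^{p-1}\;\hat y\;(x'\Phi)^{q-1}\,x'\;\gamma .$$

**Proof** Take $N>(R+2)(B+2)$. Using barred letters, choose a sentence of $L_{k-1}$ whose only live letter is $\bullet$. Before $\bullet$, insert $c_b^Nz_bd^{N+1}f$ for the first triple, or $z_bd^{N+1}fe^N$ for the second. After $\bullet$, insert $\bar c_b$. The result belongs to $L_k$. It contains $x^Ny\,x'^N$ and exactly two other letters of nonzero $k$-weight.

Pad this sentence. Replace by $\Phi$ each $J_k$ that lies between two of the displayed letters $x$, or between two of the displayed letters $x'$. By Lemma 3 the resulting string has a derivation tree in $G$.

For a node of this tree, let $p$ and $q$ count the displayed letters $x$ and $x'$ below it. These letters have opposite weights, and all symbols of $\Phi$ have $k$-weight zero. Hence $|p-q|\le B+2$ at every node. A node that does not dominate $y$ has $p=0$ or $q=0$, and therefore has $p\le B+2$.

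On the path from $y$ to the root, $p$ thus grows from $0$ to $N$ in steps of at most $R(B+2)$. Take the first node with $p\ge B+3$. At this node $q\ge1$, and both $p$ and $q$ are at most $(R+2)(B+2)<N$. Its frontier has the stated form. ■

Place $J_k$ between two live letters of $\Sigma_k$, and consider a position in it, possibly one of its ends. For $j>k$, once the letters of level above $j$ are erased, this position falls in a gap of level $j$.

**Definition 10 (Safe position)** *A position in $J_k$ is safe if the following holds for every $j>k$. Its level $j$ gap lies between two live letters, and is therefore $g_j$, and the position is either at the left end of this gap or to the right of its letter $z_{b_j}$.*

**Lemma 11** *For every $0\le k\le n$ and all bits $b_{k+1},\dots,b_n$, there are gaps $g_{k+1},\dots,g_n$ and a derivation $\Phi_k\overset{*}{\Rightarrow}J_k$ in which all boundaries between symbols of $\Phi_k$, and its two ends, fall at safe positions.*

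**Proof** We use downward induction, starting from $\Phi_n=\lambda$. Suppose $\Phi=\Phi_k$ has been constructed, and let $b=b_k$.

Apply Lemma 9 to $(c_b,z_b,d)$, obtaining $A,p,q$ and $\Phi=\alpha\beta=\gamma\delta$. Apply it to $(d,f,e)$, obtaining $A',p',q'$ and $\Phi=\alpha'\beta'=\gamma'\delta'$. Choose $h\ge q'$ so large that $i=p+h-q-p'$ is positive. Set

$$g_k=c_b^{\,p}\,z_b\,d^{\,p+h}\,f\,e^h\in H(b,b),$$

$$\Phi_{k-1}=\alpha\;A\;\delta\,(d\Phi)^{i-1}\,d\,\alpha'\;A'\;\delta'\,(e\Phi)^{h-q'} .$$

Expand $A$ and $A'$ as in Lemma 9. Since $q+i+p'=p+h$, this gives

$$(\Phi c_b)^p\;\hat z_b\;(d\Phi)^{p+h-1}d\;\hat f\;(e\Phi)^h,$$

which derives $J_{k-1}$.

Every boundary or end of $\Phi_{k-1}$ is a boundary or end of a copy of $\Phi$ standing between two live letters. It therefore satisfies Definition 10 at all levels above $k$. At level $k$, the boundaries before $A$ are at the left end of $g_k$, and those after $A$ are to the right of $z_b$. ■

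#### 4.2.2 Separating the Constituents

For each $\mathbf b=(b_2,\dots,b_n)$, take $\Phi_1$ from Lemma 11 and apply Lemma 9 to the level 1 triple $(c_0,z_0,d)$. We obtain a non-terminal $A_{\mathbf b}$ with a yield $u_{\mathbf b}$. This yield is a substring of a padded sentence. It begins at a safe position of $J_1$ and contains at least three letters of level 1.

**Lemma 12** *Suppose $lu_{\mathbf b}r\in L_n$ and $2\le j\le n$. Then $l$ contains a level $j$ letter $z_0$ or $z_1$, and the last such letter is $z_{b_j}$.*

**Proof** Erase the letters of level above $j$, obtaining a sentence of $L_j$. The image of $u_{\mathbf b}$ begins with $y\,a\,g\,a'$, where $y,g\in\Gamma_j^*$ and $a,a'\in\Sigma_{j-1}$.

By safety, $a$ is live. The complete gap $g$ was produced by padding, so it forces the label $b_j$ on $a$ in any sentence. Let $xy$ be the whole gap preceding $a$. It contains $z_{b_j}$ and no other letter $z_0$ or $z_1$. Safety leaves two cases.

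If $y$ does not contain $z_{b_j}$, then $x$ does, and the claim follows.

Otherwise $y=g_j$. Then $x$ precedes $z_{b_j}$ in its gap, so it consists of letters from $\mathcal C_0\cup\mathcal C_1$, and $xy$ has weight $|x|$. A gap preceding a live letter has weight at most zero, so $x=\lambda$. The gap is therefore $g_j\in H(b_j,b_j)$. Hence the letter before it, which ends the image of $l$, has label $b_j$. The gap preceding that letter contains $z_{b_j}$, and the claim follows again. ■

Any context of $u_{\mathbf b}$ thus determines $\mathbf b$. Each $u_{\mathbf b}$ has a context, so the $2^{n-1}$ classes $[A_{\mathbf b}]$ are distinct. This proves part 2 of Theorem 6. The constants $R$ and $B$ affected the lengths of the strings used, but not the count.

### 4.3 Proof that an NTS Grammar Exists

We construct NTS grammars $G_k$ for $L_k$ in which every right hand side either has length at least two or is a dead letter. The grammar $G_0$ has the single production $S\to{\vdash}\bullet{\dashv}$.

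The non-terminals of $G_k$ are three new symbols $Z_0,Z_1,F$ and the triples $(A,s,t)$, where $A$ is a non-terminal of $G_{k-1}$ and $s,t$ are labels. The start symbol is that of $G_{k-1}$ with both labels $\bot$. The *gap productions* are

$$Z_b\to z_b\mid\mathcal C_b\,Z_b\,\mathcal D,\qquad F\to f\mid\mathcal D\,F\,e,$$

where a set stands for any of its letters.

Let $\hat H(s,t)$ be obtained from $H(s,t)$ by optionally writing $Z_b$ for $z_b$ and $F$ for $f$. These nine sets are disjoint and closed under the gap productions in both directions. Each is generated from its finitely many *reduced* members, those to which no gap production applies backwards.

Let $X_1\cdots X_m$ be a string of symbols of $G_{k-1}$. Give each $X_i$ a left label $s_i$ and a right label $t_i$. For a terminal the two labels must be equal, and must be $\bot$ exactly when it is dead. Replace each non-terminal $X_i$ by $(X_i,s_i,t_i)$, and insert a member of $\hat H(t_i,s_{i+1})$ between consecutive symbols. Call the result an *$(s_1,t_m)$-lift* of the string.

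For every production $A\to\alpha$ of $G_{k-1}$, let $(A,s,t)$ rewrite to every $(s,t)$-lift of $\alpha$ with reduced gaps. By induction on derivations, the sentential forms of $(A,s,t)$ are exactly the $(s,t)$-lifts of the sentential forms of $A$. In particular, $G_k$ generates $L_k$.

These lifts are closed under applying gap productions backwards. Now suppose that the right hand side of a lifted production occurs in such a lift. It begins and ends outside the gaps, so it covers whole gaps. Its end labels agree with those of the production, for the following reasons. Non-terminals carry their labels, and dead letters have label $\bot$. A live letter has its label fixed by an adjacent gap inside the right hand side.

Applying the production backwards therefore gives a lift of the string obtained by the corresponding backward step in $G_{k-1}$. Since $G_{k-1}$ is NTS, so is $G_k$.

The number of non-terminals satisfies $v_0=1$ and $v_k\le9v_{k-1}+3$. Hence $v_n<2\cdot9^n$, which completes the proof of Theorem 6. ■

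## 5. Relation to NTS and Pre-NTS Languages

In this section $L$ is any nonempty substitutable context-free language, given by a grammar in Chomsky normal form with non-terminals $V$. A *class* is a congruence class of nonempty substrings of sentences. The language $L$ is itself a class.

### 5.1 Pre-NTS Grammars

The lower bound used the NTS property on strings containing non-terminals. The next result shows that the pre-NTS property would not have been enough.

**Theorem 13** *The language $L$ has a pre-NTS grammar with at most $|V|+2|V|^2$ non-terminals.*

**Proof** For $A,B\in V$, the nonempty strings $w$ with $[B]w\subseteq[A]$ share a context, so they lie in at most one class. The same holds for those with $w[B]\subseteq[A]$. Let $K$ consist of these classes and the classes $[A]$.

We claim that if $A\overset{*}{\Rightarrow}xw$ with $w\neq\lambda$, then $w$ is a product of at most $|x|+1$ strings with classes in $K$. This is clear for $x=\lambda$. Otherwise, take the highest node on the leftmost branch whose yield $x_1$ is a prefix of $x$. Let $B$ label its parent. Its sibling has a yield $x_2w_1$, where $x=x_1x_2$, $w=w_1w_2$ and $w_1\ne\lambda$. Since $A\overset{*}{\Rightarrow}Bw_2$, either $w_2$ is empty or its class is in $K$. Induction applied to $x_2w_1$ proves the claim. The mirror image claim holds too.

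Fix a context $(l,r)$ for each $m\in K$. Let $w\in m$ with $|w|\ge2$. In a derivation tree for $lwr$, the two children of the lowest node covering $w$ split it into nonempty parts. By the claims, $w$ is a product of at least two and at most $|lr|+2$ strings with classes in $K$.

Use $K$ as the set of non-terminals, with start symbol $L$. Include $m\to a$ for every letter $a\in m$. Include $m\to m_1\cdots m_s$ whenever $2\le s\le|lr|+2$ and $m_1\cdots m_s\subseteq m$. By induction on length, each $m$ generates its whole class. Applying a production in either direction preserves the congruence class, so the grammar is pre-NTS. ■

Thus $L_n$ has a pre-NTS grammar with polynomially many non-terminals. We make no claim about its number of productions.

### 5.2 Tame Languages

**Definition 14 (Tame language)** *A nonempty substring $u$ of a sentence is expansive if $u\equiv_L xuyuz$ for some strings $x,y,z$. The language is tame if the substrings of expansive strings lie in finitely many classes.*

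Regular languages are tame. So is $L_n$, because it has no expansive strings. Indeed, suppose $u\equiv xuyuz$, and erase all levels above the least one that occurs in $xuyuz$. By Lemma 8 both images are nonempty. If that level is $0$, they are equal, which is impossible. Otherwise they have the same image under $\varphi$. Counting the letters $z_0,z_1,f$ shows that neither contains any. The proof of Lemma 7 then shows that they have equal length, which is again impossible.

**Theorem 15** *Every tame substitutable context-free language is NTS.*

**Proof** Let $t$ be the thickness of the grammar, and let $\|m\|$ be the length of a shortest string in the class $m$. Let $N(m)$ be the set of $A\in V$ such that some string of $m$ has a substring in $[A]$. If a string of $m'$ occurs in a string of $m$, then $N(m')\subseteq N(m)$.

By tameness, we can choose $\ell_0\ge1$ to bound $\|m\|$ for $m=L$ and for all classes of substrings of expansive strings. Put $\ell_{i+1}=2\ell_i+t$, and define the finite set

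$$K=\{m:\|m\|\le\ell_{|N(m)|}\}.$$

We claim that there is $M\ge2$ with the following property. Whenever $m_1\cdots m_s\subseteq m$, with all these classes in $K$ and $s>M$, some proper subproduct $m_i\cdots m_j$ with $i<j$ lies in a class of $K$.

The claim implies the theorem. Take non-terminals $K$, start symbol $L$, the productions $m\to a$ for letters $a\in m$, and the productions $m\to m_1\cdots m_s$ for $m_1\cdots m_s\subseteq m$ and $2\le s\le M$. By induction on length, the sentential forms of $m$ are exactly the strings over $\Sigma\cup K$ whose product lies in $m$. This set is closed under backward steps.

To prove the claim, fix a context $(l,r)$ for each $m\in K$. Let $C$ exceed $3\ell_{|V|}+|lr|$ for all of them. Choose shortest strings $w_i\in m_i$, called *blocks*. Every interval of $lw_1\cdots w_sr$ longer than $C$ contains two adjacent blocks. If such an interval is expansive, the product of those blocks has its class in $K$, and we are done.

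When $s$ is large enough, a derivation tree for this sentence has nested nodes $\nu_0,\dots,\nu_{2C}$ with the same label $A$, each yield longer than the preceding one by more than $C$. Suppose two consecutive yields share an endpoint. Their difference $v$ then satisfies $[A]v\subseteq[A]$ or $v[A]\subseteq[A]$. So $v$ and $vv$ share a context, $v$ is expansive, and we are done.

Otherwise both endpoints move at every step. The first and last letters below $\nu_C$ then lie in blocks $w_i$ and $w_j$ with $1<i<j<s$. Both blocks lie below $\nu_{2C}$ and are disjoint from the yield of $\nu_0$.

If $A\in N(m_i)\cup N(m_j)$, the yield of $\nu_{2C}$ is congruent to a string with two disjoint substrings in $[A]$. It is therefore expansive, and we are done.

If not, let $m'$ be the class of $w_i\cdots w_j$. Since $A\in N(m')$, the set $N(m')$ properly contains both $N(m_i)$ and $N(m_j)$. Replacing the yield of $\nu_C$ by a shortest yield of $A$ gives

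$$\|m'\|\le|w_i|+t+|w_j|\le\ell_{|N(m')|}.$$

So $m'\in K$. ■

## 6. Discussion

Clark and Eyraud showed that a learner can do without constituents. Theorem 6 shows that, if constituents are understood in the NTS sense, a learner sometimes has to do without them in order to remain polynomial. Here the polynomial is measured in the size and thickness of an unrestricted grammar for the target.

### 6.1 Related Work

The closest earlier work is the conjecture of Clark and Eyraud (2007), which comes with no quantitative statement. We know of no published lower bound on the number of non-terminals in NTS grammars for substitutable languages. Our proof uses two familiar devices: the usual argument that a constituent must straddle the centre of $x^Nyx'^N$, and the separation of non-terminals by their contexts. What we add is the iteration of Lemma 11, together with a substitutable language that supports it.

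The NTS and pre-NTS notions come from the work of Boasson and Sénizergues (1985); see also Autebert and Boasson (1992). Autebert et al. (1987) proved that context-free group languages, which are substitutable, are NTS. Clark (2010) conjectured that NTS, pre-NTS and congruential grammars define the same languages, and Kanazawa and Kappé (2018) record these questions as open. Theorem 13 shows that no substitutable language separates the last two families. Together with Theorem 6, it separates the first two exponentially in the number of non-terminals.

Other refinements of distributional learning restrict or change the target. Clark (2006) learns unambiguous NTS grammars under distributional assumptions. Yoshinaka (2008) treats $k,l$-substitutable languages. Clark (2013) learns canonical grammars built from prime congruence classes for a subclass of the substitutable languages, and Kuriyama (2026) develops prime factorisation relative to a finite monoid. Our bound does not depend on a canonical choice of categories, since it applies to every NTS grammar for the target.

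We have not settled the conjecture itself. Each level of our construction uses fresh letters, so the alphabet grows with $n$, and the construction gives no single language without an NTS grammar. By Theorem 15 a counterexample cannot be tame. By Theorem 6 a proof cannot proceed by any transformation that produces only polynomially many non-terminals.

## References

J.-M. Autebert and L. Boasson. The equivalence of pre-NTS grammars is decidable. *Mathematical Systems Theory*, 25:61–74, 1992.

J.-M. Autebert, L. Boasson, and G. Sénizergues. Groups and NTS languages. *Journal of Computer and System Sciences*, 35(2):243–267, 1987.

Y. Bar-Hillel, M. Perles, and E. Shamir. On formal properties of simple phrase structure grammars. *Zeitschrift für Phonetik, Sprachwissenschaft und Kommunikationsforschung*, 14:143–172, 1961.

L. Boasson and G. Sénizergues. NTS languages are deterministic and congruential. *Journal of Computer and System Sciences*, 31(3):332–342, 1985.

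A. Clark. PAC-learning unambiguous NTS languages. In *Proceedings of ICGI*, 2006.

A. Clark. Distributional learning of some context-free languages with a minimally adequate teacher. In *Proceedings of ICGI*, 2010.

A. Clark. Learning trees from strings: A strong learning algorithm for some context-free grammars. *Journal of Machine Learning Research*, 14:3537–3559, 2013.

A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, 8:1725–1745, 2007.

C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27(2):125–138, 1997.

M. Kanazawa and T. Kappé. Decision problems for Clark-congruential languages. arXiv:1805.04402, 2018.

T. Kuriyama. Relative prime factorization and finite-state presentations under fixed finite-monoid observation. arXiv:2609.03643, 2026.

R. Lyndon and P. Schupp. *Combinatorial Group Theory*. Springer, 1977.

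G. Sénizergues. The equivalence and inclusion problems for NTS languages. *Journal of Computer and System Sciences*, 31(3):303–331, 1985.

M. Wakatsuki and E. Tomita. A fast algorithm for checking the inclusion for very simple deterministic pushdown automata. *IEICE Transactions on Information and Systems*, E76-D(10):1224–1233, 1993.

R. Yoshinaka. Identification in the limit of $k,l$-substitutable context-free languages. In *Proceedings of ICGI*, 2008.
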